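# The Cost of Exact Trace Moments of the Sample Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how expensive it is to evaluate $\mathbb E[\operatorname{tr}(\boldsymbol S_{p,n}^l)]$ exactly when the data matrix has iid centered entries of variance one. Deitmar found the first two terms of a terminating expansion of this quantity. We show that completing the expansion is #P-hard when the entry law is part of the input, and we give upper and lower bounds, all up to polynomial factors. For complex entries, time $2^{l^{2/3+o(1)}}$ suffices, and the exponent $2/3$ is optimal under the Exponential Time Hypothesis (ETH). For real entries there is a formula with $2^{O(\sqrt l)}$ terms, and the exponent $1/2$ is optimal for Boolean circuits under non-uniform ETH. For low-dimensional data, time $l^{O(p)}$ suffices, and under ETH the exponent cannot be $o(p)$. Without any hypothesis, there is no exact formula in the entry moments of bounded depth and polynomial size. Finally, we construct one fixed bounded entry law whose trace moments are hard for the unary counting class $\#\mathrm P_1$. The main tool is an exact analysis of closed walks that spend most of their steps on a single edge.

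## 1 Introduction

Let $\boldsymbol X=(X_{ij})$ be a $(p\times n)$ matrix with iid real or complex entries satisfying $\mathbb E[X_{11}]=0$ and $\mathbb E[|X_{11}|^2]=1$. Its sample covariance matrix is $\boldsymbol S_{p,n}=\frac1n\boldsymbol X\boldsymbol X^*$. We call the entry law *symmetric* if $X_{11}$ and $-X_{11}$ have the same distribution, and we write $a\wedge b$ for $\min(a,b)$.

Deitmar [9] sorts the graphs contributing to $\mathbb E[\operatorname{tr}(\boldsymbol S_{p,n}^l)]$ into at most $l+1$ layers by their number of vertices, and evaluates the top two layers in closed form. He suggests that further layers can be treated in the same way, and he points out the lack of exact formulas for general entries. We show what an exact formula must cost.

### 1.1 Main results

The problem TraceMoment has the following input: integers $l\ge2$ and $p\le n$ in unary, and a finitely supported law of mean zero and variance one. The law has rational probabilities, and its atoms lie in $\mathbb Z$ (real entries) or in $\mathbb Z+i\mathbb Z$ (complex entries). The output is the rational number $\mathbb E[\operatorname{tr}(\boldsymbol S_{p,n}^l)]$. We denote the length of the input by $L$.

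ETH states that, for some $c>0$, 3-SAT on $N$ variables cannot be decided in time $O(2^{cN})$. Non-uniform ETH states the same for the size of Boolean circuits. Hardness always refers to polynomial-time Turing reductions.

**Theorem 1 (Complex entries).** *TraceMoment can be solved in time $l^{O(l^{2/3})}L^{O(1)}$. Under ETH, there is no $\varepsilon>0$ for which it can be solved for complex entries in time $2^{l^{2/3-\varepsilon}}L^{O(1)}$.*

**Theorem 2 (Real entries).** *For real entries, TraceMoment has Boolean circuits of size $2^{O(\sqrt l)}L^{O(1)}$, one for each pair $(l,L)$. Already for symmetric real laws, the following hold for every $\varepsilon>0$.*

*(a) The problem is #P-hard.*

*(b) Under ETH, it cannot be solved in time $2^{l^{1/2-\varepsilon}}L^{O(1)}$.*

*(c) Under non-uniform ETH, it has no circuits of size $2^{l^{1/2-\varepsilon}}L^{O(1)}$.*

Both theorems are proved in Section 5.2.

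**Theorem 3 (Low-dimensional data).** *TraceMoment can be solved in time $l^{O(p)}L^{O(1)}$. Under ETH, it cannot be solved in time $f(p)L^{o(p)}$ for any computable $f$, even for symmetric real laws.*

The proof is in Section 5.3.

The formulas in [9] are built from entry moments and numerical coefficients by a bounded number of nested sums and products. Such expressions are arithmetic circuits of bounded depth and unbounded fan-in. For these we need no hypothesis, and the coefficients may depend on $l,p,n$ in any way.

**Theorem 4 (No short formula of bounded depth).** *Fix $\Delta,C\in\mathbb N$. For infinitely many $l$ there are $p\le n\le l$ with the following property. No arithmetic circuit over $\mathbb C$ of depth at most $\Delta$ and size at most $l^C$ computes $\mathbb E[\operatorname{tr}(\boldsymbol S_{p,n}^l)]$ from $\mathbb E[X_{11}^4],\mathbb E[X_{11}^6],\dots,\mathbb E[X_{11}^{2l}]$ for all finitely supported symmetric real laws of variance one.*

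The proof is in Section 6.1.

One might still hope for a separate efficient formula for each law. The next example speaks against this. Here $\#\mathrm P_1$ is the class of #P functions with unary input.

**Theorem 5 (One hard law).** *There is a symmetric law of variance one, with a continuous positive density on $[-\sqrt3,\sqrt3]$, such that:*

*(a) its $k$-th moment is rational and computable in time $k^{O(1)}$;*

*(b) computing $\mathbb E[\operatorname{tr}(\boldsymbol S_{p,n}^l)]$ for this law, from $l,p,n$ in unary, is $\#\mathrm P_1$-hard.*

The proof is in Section 6.2. A polynomial-time formula for this law would put every unary language of NP into P.

Since $l+1$ layers give the exact value, Theorem 2 also limits the expansion of [9] itself. Under ETH, its first $k$ layers cannot be evaluated in time $2^{k^{1/2-\varepsilon}}L^{O(1)}$ for all $k$.

Our results concern exact evaluation. They say nothing about approximation, or about a familiar fixed law such as the Rademacher law. For real entries the exponent $1/2$ is attained by circuits, while for uniform algorithms we only place it between $1/2$ and $2/3$.

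### 1.2 Related works

For complex Gaussian entries, the trace moments are given by a short sum due to Hanlon, Stanley and Stembridge [13]. They also satisfy a three-term recursion due to Haagerup and Thorbjørnsen [12]. For non-Gaussian entries, the first correction to the Marchenko–Pastur moments appears in Bai and Silverstein [2] under a fourth-moment condition. Deitmar [9] obtains it for general fourth moments and all aspect ratios, and Munoz George and Tseng [17] treat mixed moments. For the related problem of moments of a random determinant with iid entries, Beck, Lv and Potechin [4] have reached the sixth moment. We know of no earlier complexity lower bound for trace moments of matrices with iid entries.

Brightwell and Winkler [7] showed that counting the Euler tours of a given undirected graph is #P-complete. This does not apply directly, because a trace moment sums over all graphs at once and no position in $\boldsymbol X$ can be addressed individually. The closest result to our intermediate step is due to Liu and Meng [16]. They prove #P-completeness for counting matrices with prescribed unary margins, even with fixed entry weights. We do not use their theorem. Our weights are part of the input, but our margins must have nearly optimal size.

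Several ingredients are borrowed. The effect of one dominant entry on the spectrum is familiar from heavy-tailed matrices [18]. Our labels combine Behrend's sphere argument [5] with the routing networks of Beneš [6]; see Abboud, Lewi and Williams [1] for Behrend-type sets in reductions. The algorithm is a formal version of the supersymmetry method. The use of unary hardness as evidence against formulas follows Valiant [21], Beame et al. [3], and Garrabrant and Pak [11].

### 1.3 Overview of our method

A trace moment is a sum over closed walks in a complete bipartite graph. The weight of an edge depends only on how often it is traversed in each direction. By interpolation, we may choose these weights without regard to positivity (Section 2).

We use this freedom to give the edges three colors. One *heavy* edge is traversed $h$ times. Its endpoints are called hubs, and the other edges at the hubs are called spokes. *Green* edges have intermediate multiplicities and *red* edges have small ones. The weighted count of walks is a polynomial in $h$, and its top coefficient selects the pattern

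$$
\begin{pmatrix}\text{heavy}&\text{green}\\ \text{green}&\text{red}\end{pmatrix}.
$$

In this coefficient the walk falls apart into unconstrained excursions from the hubs, so no Euler tours remain to be counted. Alternating green weights then impose arbitrary weights on the row and column sums of the red block (Section 3).

It remains to encode a permanent with $N$ nonzero entries in such row and column sums. We label the edges of a graph so that the sum of the labels at a vertex identifies all its summands (Section 4). There are about $M$ moments of order at most $M$ for real entries, and about $M^2$ for complex entries. Our labels have size close to $N$ and $\sqrt N$, respectively. Hence $l$ is close to $N^2$ or $N^{3/2}$, which explains the two exponents.

**Contents.** 2 Notation and lemmas on formal moments · 3 Walks around a heavy edge · 4 Encoding permanents · 5 Proving Theorems 1, 2 and 3 · 6 Proving Theorems 4 and 5 · A A technical lemma on permutations · List of symbols · References

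## 2 Notation and lemmas on formal moments

### 2.1 Definition (Exponents)

Put $d=1$ for real entries and $d=2$ for complex entries. For $a\in\mathbb N_0^d$, the *norm* $|a|$ is the sum of its components.

- If $d=1$, then $x^a$ is the usual power, $\bar a=a$ and $\iota=2$.
- If $d=2$, then $x^a=x^{a_1}\bar x^{a_2}$, $\bar a=(a_2,a_1)$ and $\iota=(1,1)$.

In both cases $x^\iota=|x|^2$.

### 2.2 Definition (Trace polynomial)

Consider the complete bipartite graph on the rows and columns of $\boldsymbol X$. A step from row $i$ to column $j$ carries the factor $X_{ij}$, and the reverse step carries $\overline{X_{ij}}$. The monomial of a walk $\omega$ is the product of these factors, written as $\prod_e X_e^{a_e(\omega)}$. We call $|a_e(\omega)|$ the *multiplicity* of the edge $e$.

For any array $m=(m_a)_{a\ne0}$ set

$$
T_{l,p,n}(m):=\sum_\omega\ \prod_{e:\,a_e(\omega)\neq0}m_{a_e(\omega)}, \tag{2.1}
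$$

where $\omega$ runs over the closed walks of length $2l$ that start at a row. If $m_a=\mathbb E[X_{11}^a]$, then $T_{l,p,n}(m)=n^l\,\mathbb E[\operatorname{tr}(\boldsymbol S_{p,n}^l)]$.

The multiplicities of a walk add up to $2l$. Hence, for any arrays $\mu$ and $m$, the expression $T_{l,p,n}\big((\mu_a+\tau^{|a|}m_a)_a\big)$ has degree at most $2l$ in $\tau$, and

$$
[\tau^{2l}]\,T_{l,p,n}\big((\mu_a+\tau^{|a|}m_a)_a\big)=T_{l,p,n}(m). \tag{2.2}
$$

Here square brackets extract a coefficient. We call $m$ *admissible* if $m_a=0$ unless $|a|$ is even and at least $4$.

### 2.3 Lemma (From formal moments to laws)

*For $p\le n$ and a rational admissible array $m$, the number $T_{l,p,n}(m)$ can be computed in polynomial time from calls to TraceMoment. The calls use the same $d,l,p,n$ and symmetric laws.*

*Proof.* Suppose first that $m$ has Gaussian rational entries with $m_{\bar a}=\overline{m_a}$. For $d=1$ this covers every rational array.

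Let $\Gamma$ be $\{-l,\dots,l\}$ if $d=1$, and $\{-l,\dots,l\}+i\{-l,\dots,l\}$ if $d=2$. Give each nonzero point of $\Gamma$ the mass $(\sum_{x\in\Gamma}|x|^2)^{-1}$, and put the remaining mass at $0$. As $l\ge2$, this defines a symmetric law $\pi$ of variance one that charges every point of $\Gamma$. Let $\mu$ be its moments.

The functions $x^a$ with $|a|\le2l$ are linearly independent on $\Gamma$. Linear algebra therefore gives a complex measure $\pi_\tau$ on $\Gamma$ with total mass zero and moments $\tau^{|a|}m_a$ for $1\le|a|\le2l$. Its weights can be taken to be polynomials in the real variable $\tau$ that vanish at $0$. These moments do not change if we take the real part of $\pi_\tau$ and symmetrize it, so we do both.

For $|\tau|$ below a threshold of polynomial bit length, $\pi+\pi_\tau$ is then a symmetric probability law of variance one. We call TraceMoment at $2l+1$ such rational values of $\tau$ and apply (2.2).

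For a general rational array with $d=2$, put $m'_a=(m_a+m_{\bar a})/2$ and $m''_a=(m_a-m_{\bar a})/(2i)$. The first part applies to $m'+sm''$ for every rational $s$. We interpolate the polynomial $s\mapsto T_{l,p,n}(m'+sm'')$ and evaluate it at $s=i$. ∎

### 2.4 Remark (Results that we quote)

**(Q1)** Every #P function reduces in polynomial time to a single permanent of a matrix with entries in $\{-1,0,1\}$. Under ETH, such permanents cannot be computed in time $2^{o(N)}$, where $N$ is the number of nonzero entries. See [19] and [10, Theorem 1.3(i) and its proof]. The argument consists of deterministic reductions, namely sparsification [14] and a gadget construction of linear size. It therefore also excludes circuits of size $2^{o(N)}$ under non-uniform ETH.

**(Q2)** Under ETH, there is no computable $f$ for which a $k$-clique in a graph on $N$ vertices can be detected in time $f(k)N^{o(k)}$ [8].

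**(Q3)** Over $\mathbb C$, iterated matrix multiplication has no arithmetic circuits of bounded depth and polynomial size [15]. It is a projection of a permanent of polynomial size [20], so the same holds for the permanent.

**(Q4)** There is a $\#\mathrm P_1$-complete function [21, 3].

## 3 Walks around a heavy edge

### 3.1 Definition (Table polynomial)

Let $M\ge4$ be an integer. Let $\mathcal A,\mathcal D\subset\mathbb N_0^d$ consist of elements of even norm at most $M$, with $|a|\ge4$ for $a\in\mathcal A$. Take variables $\rho_a$ for $a\in\mathcal A$ and $\gamma_D$ for $D\in\mathcal D$. Put $\rho_0=1$, and let all other $\rho_a$ and $\gamma_D$ be zero. Define

$$
Z_{p,n}(\rho,\gamma):=\sum_{A\in(\mathbb N_0^d)^{p\times n}}\ \prod_{i,j}\rho_{A_{ij}}\ \prod_{i=1}^p\gamma_{A_{i\bullet}}\ \prod_{j=1}^n\gamma_{A_{\bullet j}}, \tag{3.1}
$$

where $A_{i\bullet}$ and $A_{\bullet j}$ are the row and column sums of $A$.

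In this section $q:=p+n$, and $\boldsymbol X$ has rows $0,\dots,p$ and columns $0,\dots,n$.

### 3.2 Lemma (Functionals that detect an exponent)

*For $D\in\mathcal D$, define a linear functional $\mathsf g_D$ on formal power series by*

$$
\mathsf g_D[x^{D+j\iota}]=(-1)^j\binom{M}{j-M}\frac{(j+M)!}{M!}\qquad(M\le j\le2M),
$$

*with value zero on all other monomials. Then*

$$
\mathsf g_D\big[x^b\exp(|x|^2)\big]=\mathbf 1_{b=D}\qquad\text{whenever }|b|\le|D|. \tag{3.2}
$$

*Proof.* The left side vanishes unless $b=D-s\iota$ for an integer $s$, and then $0\le s\le M$. In that case it equals

$$
\frac1{M!}\sum_{j=M}^{2M}(-1)^j\binom M{j-M}\frac{(j+M)!}{(j+s)!}.
$$

The sum is the $M$-th finite difference of a monic polynomial in $j$ of degree $M-s$. It is $M!$ for $s=0$ and zero otherwise. ∎

### 3.3 Definition (Colored moments and excursions)

Put $\kappa_a=2^{-a}a!$ if $d=1$ and $\kappa_a=a_1!\,a_2!$ if $d=2$, so that

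$$
\exp(z+\bar z)=\sum_a z^a/\kappa_a. \tag{3.3}
$$

Let $\mathsf r$ be the linear functional with $\mathsf r[x^{\bar a}]=\kappa_a\rho_a$. In particular $\mathsf r[1]=1$. For even $h\ge6qM$ and variables $\xi,\eta,\tau,\zeta$, define the admissible array

$$
m_a:=\underbrace{\xi\,\mathbf 1_{|a|=h}}_{\text{heavy}}+\underbrace{\eta\,\tau^{|a|}\sum_{D\in\mathcal D}\zeta^{|D|}\gamma_D\,\mathsf g_D[x^a]}_{\text{green}}+\underbrace{\mathsf r[x^a]}_{\text{red}}\qquad(a\ne0). \tag{3.4}
$$

The green part is supported on $2M\le|a|\le5M$, and the red part on $|a|\le M$. For even integers $2\le G\le5qM$ and $0\le K\le qM/2$, put $l=(h+G+K)/2$ and

$$
U_{G,K}(h):=\frac{[\xi\,\eta^q\,\tau^G\zeta^{2K}]\;T_{l,p+1,n+1}(m)}{(p+1)(n+1)\,l}.
$$

Row $0$ and column $0$ are the *hubs*. The $q$ edges with exactly one endpoint at a hub are the *spokes*, and the edges avoiding the hubs are *inner* edges. An *excursion* is a walk of length at least two that starts and ends at a hub and meets no hub in between. It has exactly two steps on spokes.

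Let $\mathcal X_k$ be the sum of the monomials of all excursions with $k$ inner steps, and put $\mathcal X=\sum_{k\ge0}\mathcal X_k$. With $i,j\ge1$ we have

$$
\mathcal X_0=\sum_i|X_{i0}|^2+\sum_j|X_{0j}|^2,\qquad
\mathcal X_1=\sum_{i,j}\Big(X_{0j}\overline{X_{ij}}X_{i0}+\overline{X_{0j}}X_{ij}\overline{X_{i0}}\Big). \tag{3.5}
$$

We write $(\cdot)_K$ for the part of degree $K$ in the inner entries. For an assignment $\boldsymbol D=(D_e)$ of elements of $\mathcal D$ to the spokes, put $|\boldsymbol D|=\sum_e|D_e|$ and $\gamma_{\boldsymbol D}=\prod_e\gamma_{D_e}$. Let $\mathcal E_{\boldsymbol D}$ be the product functional that applies $\mathsf g_{D_e}$ to each spoke entry and $\mathsf r$ to each inner entry.

### 3.4 Lemma (The top coefficient in the heavy multiplicity)

*On the even integers $h\ge6qM$, the function $U_{G,K}(h)$ is a polynomial in $h/2$ of degree at most $G/2-1$. The coefficient of $(h/2)^{G/2-1}$ is*

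$$
V_{G,K}=\sum_{|\boldsymbol D|=2K}\gamma_{\boldsymbol D}\ \mathcal E_{\boldsymbol D}\bigg[\frac{(\mathcal X^{G/2})_K}{(G/2)!}\bigg]. \tag{3.6}
$$

*Proof.* Insert (3.4) into (2.1) and expand. Every used edge receives a color, and every green edge also receives a type $D$. The coefficient defining $U_{G,K}(h)$ selects the colored walks with

- one heavy edge, of multiplicity $h$;
- exactly $q$ green edges, of total multiplicity $G$, whose types have total norm $2K$;
- red edges of total multiplicity $2l-h-G=K$.

By symmetry we may place the heavy edge between the hubs. This accounts for the factor $(p+1)(n+1)$.

Read cyclically, such a walk consists of $k\ge1$ excursions, separated by runs of $h_1,\dots,h_k\ge0$ steps on the heavy edge. The total multiplicity of the spokes is $2k$. There are $q$ spokes and $q$ green edges, and every green multiplicity exceeds every red one. Hence $2k\le G$, with equality if and only if the green edges are exactly the spokes.

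A walk with one distinguished excursion corresponds bijectively to a linear sequence of excursions and runs that begins with this excursion, together with a choice of starting point among the $l$ visits to rows. We may therefore sum over linear sequences with the factor $l/k$.

Fix the sequence of excursions and the colors and types of their edges. These data range over a finite set that does not depend on $h$. They determine the weight of the walk, because the heavy weight is the same for all $a$ with $|a|=h$.

They also prescribe the parity of each $h_i$: it is odd exactly when the next excursion starts at the other hub. Let $o\le k$ be the number of odd runs. An excursion changes the hub exactly when its length is odd, and the total number of changes is even. Thus $o\equiv G+K\equiv0\pmod 2$. The number of choices for the runs is

$$
\binom{(h-o)/2+k-1}{k-1}.
$$

This is a polynomial in $h/2$ of degree $k-1$ with leading coefficient $1/(k-1)!$.

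So the degree is at most $G/2-1$, and only $k=G/2$ contributes to the top coefficient. In that case all spokes are green and all used inner edges are red. Each sequence of excursions then has the factor $\frac1k\cdot\frac1{(k-1)!}=\frac1{k!}$. Since $\mathsf g_D[1]=0$ and $\mathsf r[1]=1$, the resulting sum is (3.6). ∎

### 3.5 Proposition (Trace moments compute table polynomials)

*In time $(qM)^{O(1)}$ one can compute a representation*

$$
Z_{p,n}(\rho,\gamma)=\sum_{\nu=1}^R\alpha_\nu\,T_{l_\nu,p+1,n+1}(m^{(\nu)}),\qquad 3qM\le l_\nu\le9qM .
$$

*The $\alpha_\nu$ are rational. The arrays $m^{(\nu)}$ are admissible, and their entries are affine functions of $(\rho,\gamma)$ with rational coefficients. Moreover, $m_a^{(\nu)}=0$ unless $\bar a\in\mathcal A$ or $|a|\ge 2M$.*

*Proof.* The functional $\mathcal E_{\boldsymbol D}$ vanishes on monomials whose degree in the spoke entries is $0$ or exceeds $5qM$. Summing (3.6) over $G$ therefore gives

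$$
\sum_GV_{G,K}=\sum_{|\boldsymbol D|=2K}\gamma_{\boldsymbol D}\ \mathcal E_{\boldsymbol D}\Big[\exp(\mathcal X_0)\,\big(\exp(\mathcal X_1+\mathcal X_2+\cdots)\big)_K\Big].
$$

Consider a monomial of the last factor, with exponents $b_e$ on the spokes. It comes from at most $K$ excursions, since each has an inner step. Thus $\sum_e|b_e|\le2K=\sum_e|D_e|$, and equality holds only for the monomials of $\mathcal X_1^K/K!$.

By (3.5), $\exp(\mathcal X_0)$ supplies one factor $\exp(|X_e|^2)$ for each spoke. If $|b_e|<|D_e|$ for some spoke, the monomial contributes zero by (3.2). Otherwise $|b_e|=|D_e|$ for all spokes, and the spokes contribute $\prod_e\mathbf 1_{b_e=D_e}$. In particular, only $\exp(\mathcal X_1)$ matters. By (3.3) and (3.5),

$$
\exp(\mathcal X_1)=\sum_A\ \prod_iX_{i0}^{A_{i\bullet}}\prod_jX_{0j}^{A_{\bullet j}}\prod_{i,j}\frac{X_{ij}^{\overline{A_{ij}}}}{\kappa_{A_{ij}}}.
$$

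Hence $\sum_GV_{G,K}$ is the part of (3.1) with $\sum_{i,j}|A_{ij}|=K$. In every nonzero term of (3.1), this total is even and at most $qM/2$. It follows that

$$
Z_{p,n}(\rho,\gamma)=\sum_{G,K}V_{G,K}.
$$

By Lemma 3.4, $V_{G,K}$ is a rational combination of the values of $U_{G,K}$ at $h=6qM,\,6qM+2,\dots,6qM+G-2$. For these values we have $3qM\le l\le9qM$. Finally, $T_{l,p+1,n+1}(m)$ has degree at most $2l$ in each of $\xi,\eta,\tau,\zeta$. Its coefficients are therefore rational combinations of its values on $\{0,\dots,2l\}^4$. All numbers involved have polynomial bit length. ∎

## 4 Encoding permanents

Let $\boldsymbol Y$ be a square matrix with $N\ge3$ nonzero entries, regarded as variables, and with no zero row or column. A *line* is a row or a column. Fix an integer $t\ge2$ and put $B=\max\big(3,\lceil(2N)^{1/(t-1)}\rceil\big)$. For fixed $t$, all constructions in this section take polynomial time.

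### 4.1 Lemma (The permanent on a cubic graph)

*There are a connected simple cubic graph $H$ on $2N$ vertices and functions $f_v$ of the states $\sigma_e\in\{0,1\}$ of the edges at $v$ such that*

$$
\operatorname{per}\boldsymbol Y=\sum_{\sigma\in\{0,1\}^{E(H)}}\ \prod_vf_v(\sigma). \tag{4.1}
$$

*Every value of $f_v$ is $0$, $1$ or an entry of $\boldsymbol Y$.*

*Proof.* Arrange the nonzero entries on one cycle row by row, and on a second cycle column by column. Join the two copies of each entry by an edge, which we call a rung. At a vertex, let $\sigma_-,\sigma_+,\sigma_0$ be the states of the preceding cycle edge, the following cycle edge and the rung.

If the entry is not the last of its line on that cycle, require $\sigma_-+\sigma_0=\sigma_+$. If it is the last, require $\sigma_-+\sigma_0=1$ and $\sigma_+=0$. Let $f_v$ be the indicator of this requirement. On the first cycle, multiply it by the entry when $\sigma_0=1$.

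The requirements can be met exactly when the rungs in state $1$ select one entry from each line. The remaining states are then unique. ∎

### 4.2 Definition (Levels and positions)

Embed the vertices of $H$ injectively into $[B]^{t-1}$. Append a last coordinate $1$, $2$ or $3$ to obtain points of $[B]^t$ for the three half-edges at each vertex. Orient the edges arbitrarily, and extend the map from tail half-edges to head half-edges to a permutation $\pi$ of $[B]^t$.

By Lemma A.1 we can write $\pi=\pi_{2t-1}\circ\dots\circ\pi_1$, where $\pi_s$ is a permutation that changes only one coordinate $i_s$. Put $i_0=i_{2t}=t$.

Let $H'$ arise from $H$ by replacing each edge with a path of $2t$ edges. The edges of a path have the *levels* $s=0,\dots,2t-1$, counted from the tail. If the tail half-edge is $x$, then the edge $e$ of level $s$ has the *position* $x(e)=\pi_s\circ\dots\circ\pi_1(x)$. This construction has three properties.

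1. An edge of $H'$ is determined by its level and its position.
2. At each vertex $v$, the positions of the incident edges agree outside one coordinate $i(v)$. For the two endpoints of an edge of level $s$, these coordinates are $i_s$ and $i_{s+1}$.
3. The graph $H'$ is simple, connected and bipartite, with degrees $2$ and $3$. Its sides $P\supset V(H)$ and $Q$ have the different sizes $p=(3t-1)N$ and $n=3tN$.

At each new vertex, let $f_v$ be the indicator that its two edge states agree. Then (4.1) also holds for $H'$.

### 4.3 Lemma (Labels with unique sums)

*There are an integer $W=O_t(B^{\lceil t/d\rceil+24})$ and labels $\lambda(e,\sigma)\in\mathbb N_0^d$, for $e\in E(H')$ and $\sigma\in\{0,1\}$, with the following properties. All labels have even norm in $[8W,10W]$, and $W\ge N$ if $d=1$. For every vertex $v$ and all states of its edges, the only multiset of pairs whose labels add up to*

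$$
D(v,\sigma):=\sum_{e\ni v}\lambda(e,\sigma_e)
$$

*is $\{(e,\sigma_e):e\ni v\}$.*

*Proof.* Let $e$ have level $s$ and position $x$. The *class* of $(e,\sigma)$ is the tuple $(\sigma,s,\|x\|_2^2,x_{i_s},x_{i_{s+1}})$. Number the classes by integers $c\le C:=4t^2B^4$.

Regard $(x_1,\dots,x_t,c,c^2,c^3)$ as a string of digits, with radix $3B+1$ for each $x_i$ and radix $3C^k+1$ for $c^k$. If $d=1$, read the string as one integer. If $d=2$, read its first $\lfloor t/2\rfloor$ digits as one integer and the remaining digits as a second. Call the result $\lambda_0(e,\sigma)\in\mathbb N_0^d$. No carries occur when at most three of these are added.

Let $W$ be the sum, over the $d$ components, of the product of their radices. It has the stated size, and $|\lambda_0|\le W$. Obtain $\lambda$ from $2\lambda_0$ by adding $8W$ to the first component.

Suppose that a multiset of pairs has the label sum $D(v,\sigma)$. A sum of $k$ labels has norm in $[8Wk,10Wk]$, and for $k\le3$ this interval meets no other such interval. So the multiset has $\deg v$ members, and its digit sums agree with those at $v$.

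The first three power sums determine a multiset of at most three positive integers. Hence we can list the members as $(e',\sigma_e)$, one for each edge $e$ at $v$, so that $(e',\sigma_e)$ and $(e,\sigma_e)$ have the same class. In particular, $e'$ and $e$ have the same level. Their positions have the same Euclidean norm and, by property 2, the same coordinate $i(v)$.

Delete this coordinate from all the positions. The $x(e)$ become one vector $z$. The $x(e')$ become vectors $z_e$ with $\|z_e\|_2=\|z\|_2$ and $\sum_ez_e=(\deg v)z$. Therefore

$$
\sum_e\|z_e-z\|_2^2=2(\deg v)\|z\|_2^2-2\Big\langle\sum_ez_e,\,z\Big\rangle=0 .
$$

So $x(e')=x(e)$, and $e'=e$ by property 1. ∎

### 4.4 Proposition (Trace moments compute permanents)

*Fix $d\in\{1,2\}$ and $\delta>0$. In time $N^{O(1)}$ one can compute a representation*

$$
\operatorname{per}\boldsymbol Y=\sum_{\nu=1}^R\alpha_\nu\,T_{l_\nu,p',n'}(m^{(\nu)}),\qquad N\le p'\le n'\le l_\nu=O\big(N^{1+1/d+\delta}\big).
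$$

*The $\alpha_\nu$ are rational. The $m^{(\nu)}$ are admissible, and they are affine in the entries of $\boldsymbol Y$ with rational coefficients. If $d=1$, then $m_a^{(\nu)}=0$ for $a<N$.*

*Proof.* Lemma 4.3 implies that the maps $(e,\sigma)\mapsto\lambda(e,\sigma)$ and $(v,\sigma)\mapsto D(v,\sigma)$ are injective. Let $\mathcal A$ and $\mathcal D$ be their images, and put $M=30W$. Set $\rho_a=1$ on $\mathcal A$ and $\gamma_{D(v,\sigma)}=f_v(\sigma)$. We claim that

$$
Z_{p,n}(\rho,\gamma)=p!\,n!\,\operatorname{per}\boldsymbol Y. \tag{4.2}
$$

Let $A$ be a $(p\times n)$ table with entries in $\mathcal A\cup\{0\}$ and line sums in $\mathcal D$. We say that a line with sum $D(v,\sigma)$ belongs to $v$. By Lemma 4.3, its nonzero entries consist of one label for each edge at $v$.

Let $r_v$ and $r'_v$ be the numbers of rows and of columns that belong to $v$. Count the labels of an edge $uv$ in $A$, first by rows and then by columns. This gives

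$$
r_u+r_v=r'_u+r'_v .
$$

As $H'$ is connected, $r_v-r'_v$ equals a constant $k$ on $P$ and $-k$ on $Q$. Summing over all vertices gives $p-n=k(p-n)$, so $k=1$.

Thus every vertex of $P$ has at least one row, and every vertex of $Q$ has at least one column. Since $|P|=p$ and $|Q|=n$, the rows correspond bijectively to $P$ and the columns to $Q$. The label of each edge $uv$ must stand where the lines of $u$ and $v$ cross.

So these tables correspond bijectively to triples consisting of an ordering of $P$, an ordering of $Q$ and a state for each edge of $H'$. The weight of such a table is $\prod_vf_v(\sigma)$, and (4.2) follows from (4.1).

Now apply Proposition 3.5 with $p'=p+1$ and $n'=n+1$. We have $q=O_t(N)$ and $M=O_t\big(N^{(\lceil t/d\rceil+24)/(t-1)}\big)$. The last exponent is at most $1/d+\delta$ once $t$ is large. ∎

## 5 Proving Theorems 1, 2 and 3

### 5.1 Proposition (An exact algorithm)

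*TraceMoment can be solved in time $l^{O(p\wedge l^{2/3})}L^{O(1)}$.*

*Proof.* For each row $i$ take commuting variables $x_i,y_i$ and anticommuting variables $\psi_i,\chi_i$. We discard all terms of total degree above $2l$ in these row variables. For a $(p\times p)$ matrix $\boldsymbol W$, put

$$
\Phi(\boldsymbol W)=\exp\Big(\sum_{i,k}W_{ik}(x_iy_k+\psi_i\chi_k)\Big).
$$

Let $h_r$ and $e_r$ be the complete and elementary symmetric polynomials in the eigenvalues of $\boldsymbol W$. With ordinary multi-indices $\alpha\in\mathbb N_0^p$, the trace of the $r$-th symmetric power is

$$
h_r=\sum_{|\alpha|=r}[y^\alpha](\boldsymbol Wy)^\alpha=\sum_{|\alpha|=r}\alpha!\,[x^\alpha y^\alpha]\exp(x^T\boldsymbol Wy).
$$

The coefficient of $\prod_{i\in I}\psi_i\chi_i$ in $\exp(\psi^T\boldsymbol W\chi)$ is the principal minor on $I$. The identity $\operatorname{tr}(\boldsymbol W^l)=\sum_r(-1)^{r-1}r\,e_rh_{l-r}$ now gives

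$$
\operatorname{tr}(\boldsymbol W^l)=\sum_{|I|+|\alpha|=l}(-1)^{|I|-1}|I|\,\alpha!\,\Big[x^\alpha y^\alpha\prod_{i\in I}\psi_i\chi_i\Big]\Phi(\boldsymbol W). \tag{5.1}
$$

The columns of $\boldsymbol X$ are iid. Hence $\mathbb E[\Phi(\boldsymbol X\boldsymbol X^*)]=F^n$, where $F=\mathbb E[\Phi(cc^*)]$ for one column $c$.

Introduce further commuting variables $s,s'$ and anticommuting variables $\theta,\theta'$, and set

$$
F_i=\mathbb E\Big[\exp\big(X_{11}(sx_i+\theta\psi_i)+\overline{X_{11}}(s'y_i+\chi_i\theta')\big)\Big].
$$

Each $F_i$ is even in the anticommuting variables and has $O(l^2)$ terms. By independence,

$$
F_1\cdots F_p=\mathbb E\Big[\exp(s\,x^Tc+s'\,y^T\bar c)\,(1+\theta\,\psi^Tc)\,(1+\chi^T\bar c\;\theta')\Big].
$$

Let $\Lambda$ be the linear map that sends $(ss')^r$ and $(ss')^r\theta\theta'$ to $r!$, and all other monomials in the four new variables to zero. Then $\Lambda(F_1\cdots F_p)=F$. We obtain $F^{w+1}$ from $F^w$ by multiplying with $F_1,\dots,F_p$ in turn and applying $\Lambda$.

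The intermediate product $F^wF_1\cdots F_i$ is invariant under all permutations of the rows that preserve $\{1,\dots,i\}$. It suffices to store one coefficient for each orbit of monomials, since the others differ by a sign that is found by sorting. There are at most $\Omega^2l^{O(1)}$ orbits. Here $\Omega$ counts the multisets of at most $p$ nonconstant one-row monomials with total degree at most $2l$.

There are $O(k^2)$ one-row monomials of degree at most $k$, so $\Omega\le l^{O(p)}$. A multiset can also be described by the multiplicities of the $O(l^{2/3})$ monomials of degree at most $l^{1/3}$, together with a list of its at most $2l^{2/3}$ other members. So $\Omega\le l^{O(l^{2/3})}$ as well.

Each new coefficient is a linear combination of $l^{O(1)}$ stored ones. All coefficients are polynomials of degree at most $2l$ in the moments. These polynomials have denominators dividing $(2l)!$ and coefficient sums at most $2^{L^{O(1)}}$ in absolute value, so all bit lengths are polynomial in $L$. Finally, we evaluate the expectation of (5.1) orbit by orbit, the orbit sizes being multinomial coefficients. ∎

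### 5.2 Proof of Theorems 1 and 2

The upper bound in Theorem 1 is contained in Proposition 5.1.

For real entries, sort the walks in (2.1) by their sets of visited rows and columns, and by the partition $\lambda$ of $2l$ formed by their multiplicities. This gives

$$
T_{l,p,n}(m)=\sum_{b,w=1}^l\binom pb\binom nw\sum_{\lambda\vdash2l}c(b,w,\lambda)\prod_im_{\lambda_i},
$$

with integers $0\le c(b,w,\lambda)\le l^{2l}$ that do not depend on $p$, $n$ or the law. There are $2^{O(\sqrt l)}$ partitions of $2l$. A circuit with these integers built in has the size claimed in Theorem 2.

For the lower bounds, let $\boldsymbol Y$ have entries in $\{-1,0,1\}$, of which $N$ are nonzero. The cases excluded at the start of Section 4 are trivial. By Proposition 4.4 and Lemma 2.3, we can compute $\operatorname{per}\boldsymbol Y$ in polynomial time from calls to TraceMoment with symmetric laws and

$$
l=O\big(N^{1+1/d+\delta}\big),\qquad L=N^{O(1)}.
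$$

For $d=1$, this and (Q1) prove Theorem 2(a).

Given $\varepsilon>0$, choose $\delta$ so small that $(1+\frac1d+\delta)(\frac d{d+1}-\varepsilon)<1$. If each call had cost $2^{l^{d/(d+1)-\varepsilon}}L^{O(1)}$, the permanent would have cost $2^{o(N)}$. This holds whether cost means time or circuit size, and it contradicts (Q1) under the respective hypothesis. The case $d=2$ completes Theorem 1, and the case $d=1$ gives Theorem 2(b) and (c). ∎

### 5.3 Proof of Theorem 3

The upper bound is contained in Proposition 5.1.

For the lower bound, let $\Gamma$ be a simple graph on $N$ vertices and let $2\le k\le N$. Define a bipartite graph $\Gamma'$ on $[k]\times V(\Gamma)\times\{+,-\}$. It joins $(i,x,+)$ to $(j,y,-)$ if $i=j$ and $x=y$, or if $i\ne j$ and $xy\in E(\Gamma)$. The first and last coordinates divide $\Gamma'$ into $2k$ classes. A homomorphism $K_{k,k}\to\Gamma'$ that meets all classes exists if and only if $\Gamma$ has a $k$-clique.

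Identify the vertices of $\Gamma'$ with the first $2kN$ primes. A product $zz'$ then determines the unordered pair of its factors. By interpolation there is an even rational polynomial

$$
\phi(x)=1+\sum_{4\le a\le J}\rho_ax^a,\qquad J=2(2kN)^2+2,
$$

such that $\phi(zz')$ is $1$ for adjacent vertices $z,z'$ and $0$ for all other pairs.

For a set $\mathcal V$ of vertices, put $\gamma_D=\sum_{z\in\mathcal V}z^D$ for all even $D$ with $0\le D\le M:=kJ$. Expanding the product below shows that

$$
Z_{k,k}(\rho,\gamma)=\sum_{u,v\in\mathcal V^k}\ \prod_{i,j=1}^k\phi(u_iv_j).
$$

This is the number of homomorphisms $K_{k,k}\to\Gamma'$ with image in $\mathcal V$. Inclusion–exclusion over the $4^k$ unions of classes counts those that meet every class.

By Proposition 3.5 and Lemma 2.3, this takes time $4^kN^{O(1)}$ and calls to TraceMoment with symmetric real laws, $p=n=k+1$ and $L=N^{O(1)}$. The implied constants do not depend on $k$. An algorithm running in time $f(p)L^{o(p)}$ would therefore contradict (Q2). ∎

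## 6 Proving Theorems 4 and 5

### 6.1 Proof of Theorem 4

Suppose that such circuits exist for all large $l$ and all $p\le n\le l$. The proof of Lemma 2.3 shows that the moment vectors $(m_4,m_6,\dots,m_{2l})$ of the laws in question contain an open set. Each circuit therefore computes the polynomial $n^{-l}T_{l,p,n}$, specialized to $m_2=1$ and vanishing odd moments.

Apply (2.2) with $\mu_2=1$ and all other $\mu_a=0$. It expresses $T_{l,p,n}(m)$, for admissible $m$, as a linear combination of $2l+1$ copies of the circuit with rescaled inputs.

Now apply Proposition 4.4 to a full matrix of variables. It expresses the permanent as a linear combination of polynomially many copies of the circuits, with affine functions as inputs. This is a circuit of depth $\Delta+O(1)$ and polynomial size, contradicting (Q3). ∎

### 6.2 Proof of Theorem 5

We store the arrays of Proposition 4.4 in very small perturbations of the high moments of the uniform law.

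*The arrays.* Let $f$ be $\#\mathrm P_1$-complete, as in (Q4). By (Q1) there are matrices $\boldsymbol Y_r$ over $\{-1,0,1\}$, computable in time $r^{O(1)}$, such that $f(r)$ is computable in polynomial time from $r$ and $\operatorname{per}\boldsymbol Y_r$. We may ignore those with a zero line.

Fix a large integer $N_0$ and put $N_j=N_{j-1}^4$. At stage $j\ge1$, take all $r\le N_j$ for which $\boldsymbol Y_r$ has at most $N_j$ nonzero entries. Append identity blocks so that each of these matrices has exactly $N_j$ nonzero entries.

Apply Proposition 4.4 to each of them, with $d=1$ and $\delta=\frac12$. Their permanents become known linear combinations of $R=N_j^{O(1)}$ numbers $T_{l_\nu,p',n'}(m^{(\nu)})$ with $2l_\nu\le N_j^3$. We may assume that each $m^{(\nu)}$ is supported on the set $I_j$ of even integers in $[N_j,N_j^3]$. Note that $I_j$ lies entirely below $I_{j+1}$.

Let $P_a$ be the polynomial of degree less than $R$ with $P_a(\nu)=m_a^{(\nu)}$ for $\nu=1,\dots,R$. It is zero for $a\notin I_j$. Put

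$$
E=N_j^3R,\qquad\beta_0=1,\qquad\beta_j=N_j^C\beta_{j-1},\qquad\epsilon_j=2^{-\beta_j},
$$

where $C$ is a large constant. Then $\beta_j\le N_j^{2C}$.

*The law.* Let $\upsilon$ be the uniform law on $[-\sqrt3,\sqrt3]$. Its moments are rational, and so are the coefficients of its monic orthogonal polynomials $O_a$. Solving a triangular system gives a unique $w_j\in\operatorname{span}\{O_a:a\in I_j\}$ with

$$
\int x^aw_j\,d\upsilon=\epsilon_j^{Ea}P_a(\epsilon_j)\qquad(a\in I_j).
$$

The polynomial $w_j$ is even and orthogonal to all polynomials of degree below $N_j$. Its coefficients have bit length $N_j^{O(1)}\beta_j$, and its supremum on the interval is at most $2^{N_j^{O(1)}}\epsilon_j$. The implied constants do not depend on $C$. For large $C$ the supremum is therefore at most $2^{-j-1}$.

We define our law as $(1+\sum_{j\ge1}w_j)\,d\upsilon$. It is symmetric, has variance one and has a continuous positive density on the interval. Its $k$-th moment involves only the stages with $N_j\le k$. This proves (a).

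*Decoding.* Fix a stage $j$ and an index $\nu$. Let $\mu$ be the moments of $(1+\sum_{i<j}w_i)\,d\upsilon$, and put

$$
\Psi(\tau,s)=T_{l_\nu,p',n'}\big((\mu_a+\tau^aP_a(s))_a\big).
$$

The later stages do not affect moments of order at most $2l_\nu$. For our law we thus have

$$
(n')^{l_\nu}\,\mathbb E\big[\operatorname{tr}(\boldsymbol S_{p',n'}^{l_\nu})\big]=\Psi(\epsilon_j^E,\epsilon_j). \tag{6.1}
$$

The degree of $\Psi$ in $s$ is less than $E$. Distinct monomials of $\Psi$ therefore give distinct powers of $\epsilon_j$ in (6.1).

A common denominator for the coefficients of $\Psi$ can be computed from $\mu$ and the $P_a$. After it is cleared, the coefficients are integers of bit length $N_j^{O(1)}\beta_{j-1}$, again with an implied constant independent of $C$. For large $C$ they are less than $2^{\beta_j-1}$ in absolute value. So they can be read from (6.1) as signed digits in base $2^{\beta_j}$.

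By (2.2), the coefficient of $\tau^{2l_\nu}$ in $\Psi$, evaluated at $s=\nu$, is $T_{l_\nu,p',n'}(m^{(\nu)})$. Thus the trace moments of our law yield all permanents of stage $j$ in time $N_j^{O(1)}$. The first stage containing a given $r$ has $N_j$ bounded by a polynomial in $r$. This proves (b). ∎

## A A technical lemma on permutations

The following fact is classical [6]. We include its short proof.

### A.1 Lemma (Changing one coordinate at a time)

*Every permutation $\pi$ of $[B]^t$ is a composition of $2t-1$ permutations that change only the coordinates $t,t-1,\dots,1,\dots,t-1,t$, respectively. The factors can be found in time polynomial in $B^t$.*

*Proof.* The case $t=1$ is trivial. For $t>1$, form a bipartite multigraph on two copies of $[B]^{t-1}$. For each $x\in[B]^t$, it has one edge from the first $t-1$ coordinates of $x$ to those of $\pi(x)$. This multigraph is $B$-regular. By König's theorem it splits into $B$ perfect matchings, which can be found in polynomial time.

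The first factor replaces the last coordinate of $x$ by the number of its matching. For each fixed last coordinate, that matching is a permutation of $[B]^{t-1}$. By induction it is a composition of $2t-3$ factors, and we apply these simultaneously for all values of the last coordinate. The first $t-1$ coordinates now agree with those of $\pi(x)$, and one more factor corrects the last coordinate. ∎

## List of symbols

| Symbol | Meaning |
|---|---|
| $[B]$ | the set $\{1,\dots,B\}$ |
| $d$ | $1$ for real entries, $2$ for complex entries (2.1) |
| $\mathsf g_D$, $\mathsf r$ | green and red functionals (3.2, 3.3) |
| $H$, $H'$ | cubic graph of a permanent and its subdivision (4.1, 4.2) |
| $L$ | length of the input (1.1) |
| $\lambda(e,\sigma)$, $D(v,\sigma)$ | edge labels and their sums at a vertex (4.3) |
| $T_{l,p,n}$ | trace polynomial (2.2) |
| $\mathcal X_k$ | sum over excursions with $k$ inner steps (3.3) |
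| $Z_{p,n}$ | table polynomial (3.1) |
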